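# Distributed Associative Memory via Merging: How Many Memories Does a Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed dynamic associative memory (DDAM), each of $N$ agents memorizes its own mixture of the network's data streams, as prescribed by an interest matrix. Existing protocols train either one memory for the whole network or one memory per agent. We ask how many linearly independent memories are needed for every agent to retain $\mathcal O(\sqrt T)$ regret under the DeltaNet cost. We show that, for structured interests, each agent's entire delta-rule trajectory is within $1/T$ of a fixed linear combination of the trajectories of a few anchor agents. The anchors and coefficients are chosen before seeing any data. When interests are mixtures of $r$ topics, $\Theta(\log^{2r-2}T)$ memories are sufficient and, in the worst case, necessary, however large the network. Low rank alone does not give this saving: a rank-three interest matrix on a ring needs $T^{1/6}$ memories, up to logarithmic factors. For every interest matrix of bounded rank, we bound the required number above and below by packing numbers of its rows in a multiplicative metric. The lower bounds hold for all protocols, including centralized and randomized ones.

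## I. Introduction

### A. Context and Motivation

Wang, Zecchin and Simeone [1] introduced DDAM, in which agent $n$ must recall the key–value pairs of agent $m$ with weight $w_{n,m}$. Their consensus baseline drives all agents toward one memory, and can incur linear regret when interests differ. Their tree-based protocol, DDAM-TOGD, trains $N$ memories and keeps their messages separate.

There is much room between these extremes. Suppose that thousands of cameras follow the same three scenes, each in different proportions. One would like to train a few memories and let each camera assemble its own from them.

For linear attention this is easy, since the memory is linear in the weights. For DeltaNet [2], each write also erases part of what other writes have stored. The memory is then a polynomial in the weights whose degree grows with time and whose coefficients are products of non-commuting matrices. This paper determines when a few such memories can nevertheless serve everyone.

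### B. State of the Art

**Distributed associative memory:** The guarantees in [1] require $N$ memories, except for uniform interests, where consensus [3] applies. The regret of a single delta-rule memory is classical [4], as is gradient descent with delays [5].

**Shared and merged models:** Serving many clients with a few models has been studied through clustering [6], [7] and subspace constraints [8]. Rewarded soups [9] interpolate one trained model per objective, with a guarantee for quadratic objectives that depends on the mismatch between their Hessians. Our guarantees require no similarity between data streams. Gunn [10] predicts the effect of a few data deletions by a Taylor expansion in the data weights, using $\tilde{\mathcal O}(\varepsilon^{-2})$ models under a stability assumption. We prove a different stability property for the delta rule and use it for large, low-dimensional changes of the weights.

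**Reduced bases:** The closest mathematical work concerns parametric elliptic equations. Logarithmically spaced samples appear in [11], and approximation through holomorphic extension in [12]. For diffusion with $r$ coefficients of unbounded contrast, Cohen, Dahmen, Dolbeault and Somacal [13] construct $K$-dimensional spaces with error $\exp(-cK^{1/(2r-2)})$. Our upper bounds borrow their piecewise Taylor strategy, and the exponent $2r-2$ already appears in their upper bound. For $r=2$, it also reflects the known singular value decay of Cauchy matrices [14].

To our knowledge, the new elements here are the treatment of adversarial delayed trajectories, the matching lower bound for every $r$, and the two-sided results for general low-rank interests.

### C. Main Contributions

- **A merging protocol:** DDAM-Merge reproduces all $N$ delta-rule memories, at all times and for all data, from a fixed set of anchors (Theorem 1).
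- **A criterion for every low-rank matrix:** The required number of memories is bounded on both sides by packing numbers of the rows (Theorem 2).
- **Optimal counts:** Theorems 3 and 4 give the worst-case counts in Table I.

**Table I. Memories needed for $\mathcal O(\sqrt T)$ regret in a large network**

| Interest matrix | Rank | Number of memories |
|---|---|---|
| Mixtures of $r$ topics | at most $r$ | $\Theta(\log^{2r-2}T)$ |
| Softmax, $q$ features, range $1\le\beta\le\log T$ | up to $N$ | $\Theta((\beta\log T)^q)$ |
| Cosine profile on a ring | 3 | $\Omega(T^{1/6})$ and $\mathcal O(T^{1/6}\log^2T)$ |

### D. Organization and Notation

Sec. II states the problem, and Sec. III reviews conventional protocols. Sec. IV presents the results, whose proofs occupy Sec. V and the appendices. Sec. VI concludes.

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $w(S)=\sum_{m\in S}w_m$. The constants $c,C>0$, and those hidden in asymptotic notation, depend only on $r$ or $q$. We assume $T\ge3$. For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we write
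$$\operatorname{tail}_K(A)=\min_{\operatorname{rank}Z\le K}\|A-Z\|^2=\sum_{j>K}\sigma_j^2 .$$

## II. Problem Statement

### A. Setting

At time $t$, agent $n$ deploys a memory $X_{n,t}\in\mathbb R^{d_v\times d_k}$. Each agent $m$ then observes a key $k_{m,t}$ and a value $v_{m,t}$, which define the DeltaNet cost
$$f_{m,t}(X)=\tfrac12\|Xk_{m,t}-v_{m,t}\|^2 .$$
The interest matrix $W$ is row-stochastic, with rows $w_n$. The regret of agent $n$ is
$$\mathrm{Reg}_n(T)=\sum_{t,m}w_{n,m}f_{m,t}(X_{n,t})-\min_{\|U\|\le1}\sum_{t,m}w_{n,m}f_{m,t}(U).$$

### B. Problem Definition

**Definition 1.** A protocol has *width* $K$ if, at every time $t$, the memories $X_{1,t},\dots,X_{N,t}$ span a space of dimension at most $K$.

Both the space and the memories may depend on all data before time $t$ and on shared randomness. Width therefore covers adaptive clustering as well as linear merging. Define
$$R_K(W,T)=\sup_{d_k,d_v}\ \inf_{\text{width }K}\ \sup_{\text{data}}\ \max_n\mathbb E\,\mathrm{Reg}_n(T),$$
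$$K^*(W,T)=\min\{K\ge1:R_K(W,T)\le9\sqrt T\}.$$

Any larger constant could replace 9. The order $\sqrt T$ cannot be improved at any width: giving all agents the same orthonormal keys with random signs as values forces regret at least $\sqrt T-1/2$.

### C. Technical Assumptions

**Assumption 1.** All keys and values have norm at most one.

The data are otherwise arbitrary. As in DeltaNet, and unlike in [1], our protocol does not project its memories onto a bounded set. The lower bounds also apply to protocols that do project.

We compare interests as follows.

**Definition 2.** For $h\in(0,1]$ and probability vectors $w,w'$, let
$$\rho_h(w,w')=\max_{S\subseteq\{1,\dots,N\}}\left|\log\frac{h+w(S)}{h+w'(S)}\right| .$$
The *packing number* $P_h(W)$ is the largest number of rows of $W$ at pairwise distance greater than $1/15$.

This is a version of Thompson's metric [15]. Two agents are close if they give each group of sources nearly the same weight in ratio, with weights below $h$ disregarded.

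We consider three examples.

- **Topics:** Every row is a convex combination of the same $r$ probability vectors.
- **Softmax:** $w_{n,m}\propto\pi_m\exp(\theta_n^\top s_m)$, where $\pi_m>0$ and $\theta_n,s_m\in\mathbb R^q$ satisfy $\|\theta_n\|_\infty\le\beta$ and $\|s_m\|_1\le1$. This includes Gaussian functions of the distance between agents.
- **Ring:** $w_{n,m}=\frac2N\cos^2(\pi(n-m)/N)$ with $N\ge3$. This matrix has rank three.

## III. Conventional Protocols

### A. One Memory per Agent

For a weight vector $z$, a learning rate $\eta$ and a delay $\tau\ge0$, define
$$X_t(z)=-\eta\sum_{s=1}^{t-\tau-1}G_s(z),\qquad G_s(z)=\sum_mz_m\big(X_s(z)k_{m,s}-v_{m,s}\big)k_{m,s}^\top .\tag{1}$$
For $z=w_n$, this is the DDAM-TOGD update with equal delays and no projection. Its guarantee is standard [4], [5], and a proof is included in Sec. V-A.

**Lemma 1.** If $\eta(2\tau+1)\le1/4$, then deploying $X_t(w_n)$ gives agent $n$ cumulative cost at most $T$ and regret at most $1/(2\eta)+\eta(2\tau+1)T$.

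### B. Consensus and Linear Merging

When all rows agree, one memory suffices. More generally, the five other costs in [1, Table II] consist of a linear term and a common quadratic regularizer. Their unprojected gradient trajectories are linear in $w_n$, so $\operatorname{rank}W$ memories reproduce all agents exactly. Theorems 3 and 4 show that no function of the rank alone suffices for DeltaNet.

## IV. Distributed Associative Memory via Merging

### A. DDAM-Merge

The protocol is specified by a set $\mathcal A$ of $K$ anchor agents and by coefficients $c_{n,a}$. It uses one spanning tree of the physical network, of depth $\Delta$, and sets $\tau=2\Delta$.

**Algorithm 1: DDAM-Merge (at agent $n$)**

Initialize $Y_a=0$ for $a\in\mathcal A$. At each time $t$:

1. Deploy $X_{n,t}=\sum_ac_{n,a}Y_a$.
2. Compute $w_{a,n}\nabla f_{n,t}(Y_a)$ for each $a\in\mathcal A$.
3. Relay sums of these terms toward the root, and relay the totals away from it.
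4. If $t>\tau$, update $Y_a\leftarrow Y_a-\eta G_{t-\tau}(w_a)$.

An agent at depth $j$ sends its subtree's sums for time $s$ at time $s+\Delta-j$, so all agents know the totals by time $s+2\Delta$. Hence $Y_a=X_t(w_a)$ in step 1.

Each agent stores $K$ matrices, and each tree link carries $2K$ matrices per step. For comparison, the link load in [1] is of order $N^2$ on a path with dense interests. At low rank, one could also reduce this load by forwarding $d_k\times d_k$ key covariances, which is cheaper unless $d_k\gg d_v$. Our optimality claims concern width, not communication.

### B. Regret Analysis

The analysis allows complex weights in (1), taken from the set
$$\mathcal S_h=\Big\{z\in\mathbb C^N:\ \|z\|_1\le2,\ \ \sum_m\big(\tfrac12|z_m|-\operatorname{Re}z_m\big)_+\le h\Big\}.$$

**Definition 3.** An *$h$-chart of dimension $q$* is a holomorphic map $\zeta$ from the open unit ball of some norm on $\mathbb C^q$ into $\mathcal S_h$. It *covers* agent $n$ if $w_n=\zeta(y_n)$ for a real vector $y_n$ of norm at most $1/2$.

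**Theorem 1.** Suppose that all agents are covered by $P$ such charts, and let $\varepsilon\in(0,1]$. There are a set $\mathcal A$ of at most $CP\log^q(T/\varepsilon)$ agents and coefficients $c_{n,a}\in[-1,1]$ such that
$$\max_{n,\ t\le T}\Big\|X_t(w_n)-\sum_{a\in\mathcal A}c_{n,a}X_t(w_a)\Big\|\le\varepsilon .$$
This holds simultaneously for all dimensions, all data, and all $\eta,\tau$ satisfying
$$\eta(2\tau+1)\le1/4,\qquad\eta hT\le1/8 .\tag{2}$$

**Corollary 1.** Let $T\ge2\tau+1$, $\varepsilon=1/T$, and $1/\eta=\max\{8hT,\,4\sqrt{(2\tau+1)T}\}$. Then DDAM-Merge has width at most $CP\log^qT$, and every agent satisfies
$$\mathrm{Reg}_n(T)\le4hT+5\sqrt{(2\tau+1)T}.$$
Against any comparator sequence, each agent's dynamic regret differs by at most 2 from that of its individually trained memory (1).

**Proposition 1.** Let $h\in(0,1]$.

1. A matrix of rank $r$ is covered by $P_h(W)$ charts of dimension $r-1$.
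2. With $r$ topics, $P_h(W)\le C\log^{r-1}(2/h)$.
3. For the ring, $P_h(W)\le Ch^{-1/3}$.
4. A softmax matrix is covered by $\lceil20\beta\rceil^q$ charts of dimension $q$.

*Proof:* See Appendix A. ∎

Theorem 1 permits constant learning rates, by taking $h$ of order $1/T$. Its proof also applies to the whole simplex of topic proportions, with anchors chosen from that simplex. Thus $\mathcal O(\log^{2r-2}T)$ stored matrices recover, to within $1/T$, the state that any proportions would have produced. This includes removing a topic after the data have been discarded.

### C. Optimal Number of Memories

**Theorem 2.** Let $W$ have rank $r\ge2$. For $h\in(0,1]$ and $1\le K\le cP_h(W)/\log(2/h)$,
$$R_K(W,T)\ge c\,hT/K^2 .\tag{3}$$
Moreover,
$$\frac{c\,P_{T^{-1/(4r+2)}}(W)}{\log T}\ \le\ K^*(W,T)\ \le\ C\,P_{T^{-1/2}}(W)\log^{r-1}T .\tag{4}$$

Consequently, for any family of interest matrices of bounded rank, polylogarithmically many memories suffice if and only if the packing numbers are uniformly polylogarithmic in $1/h$. The two sides of (4) use different powers of $T$. The next results give matching bounds for the examples.

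**Theorem 3.** Let $q\ge1$ and $N\ge r=q+1$.

1. Let $1\le\ell\le L$ be integers with $(\ell L)^q\le N$. There is a matrix $W$ that has $r$ topics and is softmax with $q$ features and range $\ell$, such that
$$R_K(W,T)\ge Te^{-CL}\qquad\text{for all }K\le(\ell L)^q/2 .$$
2. Let $N\ge\log^{2q}T$. The maximum of $K^*(W,T)$ is $\Theta(\log^{2r-2}T)$ over matrices with $r$ topics. It is $\Theta((\beta\log T)^q)$ over softmax matrices with $q$ features and range $1\le\beta\le\log T$.

In particular, with $r$ topics, any width $o(\log^{2r-2}T)$ has worst-case regret $T^{1-o(1)}$.

**Theorem 4.** For the ring and $1\le K\le cN$,
$$\frac{cT}{K^3}\le R_K(W,T)\le C\Big(\sqrt T+\frac{T\log^6T}{K^3}\Big).$$
Moreover, $c\min\{N,T^{1/6}\}\le K^*(W,T)\le C\min\{N,T^{1/6}\log^2T\}$.

The ring is hard because each agent has a different blind spot, at its antipode. With $r$ topics, only $r$ proportions can approach zero.

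All lower bounds use i.i.d. streams with scalar values. Those of Theorems 3 and 4 also hold for the regret averaged over agents, which is the criterion of [1] divided by $N$.

## V. Theoretical Analysis

We use barycentric spanners [16] twice. A compact set spanning a $J$-dimensional real space contains $J$ elements of which every element is a linear combination with coefficients in $[-1,1]$. Indeed, it suffices to maximize the absolute determinant and apply Cramer's rule.

### A. Stability Under Complex Weights

Fix $z\in\mathbb C^N$ and $U$, and expand $\|U+\eta\sum_{s\le t}G_s\|^2$. By (1), pairs of times more than $\tau$ apart contribute $-2\eta\sum_s\operatorname{Re}\langle G_s,X_s\rangle$. The other pairs contribute at most $\eta^2(2\tau+1)\sum_s\|G_s\|^2$. Therefore
$$\|X_{t+\tau+1}-U\|^2\le\|U\|^2-2\eta\sum_{s\le t}\operatorname{Re}\langle G_s,X_s-U\rangle+\eta^2(2\tau+1)\sum_{s\le t}\|G_s\|^2 .\tag{5}$$
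Write $\delta_{m,s}=X_sk_{m,s}-v_{m,s}$ and $E_s=\sum_m|z_m|\|\delta_{m,s}\|^2$. The Cauchy–Schwarz inequality gives $\|G_s\|^2\le\|z\|_1E_s$.

*Proof of Lemma 1:* Take $z=w_n$. Let $\mathcal L=\frac12\sum_sE_s$ be the cumulative cost, and $\mathcal L(U)$ that of $U$. Convexity and (5) give
$$\mathcal L-\mathcal L(U)\le\|U\|^2/(2\eta)+\eta(2\tau+1)\mathcal L .$$
Taking $U=0$ shows that $\mathcal L\le\frac43\cdot\frac T2\le T$. Substituting this bound proves the lemma. ∎

**Lemma 2.** Under (2), $\|X_t(z)\|\le2\sqrt T$ for all $z\in\mathcal S_h$ and $t\le T$.

*Proof:* Let $M=\max_{t\le T}\|X_t(z)\|$, so that $\|\delta_{m,s}\|\le M+1$. Since $X_sk_{m,s}=\delta_{m,s}+v_{m,s}$,
$$
\begin{aligned}
\operatorname{Re}\langle G_s,X_s\rangle
&\ge\sum_m\Big(\operatorname{Re}z_m\,\|\delta_{m,s}\|^2-|z_m|\|\delta_{m,s}\|\Big)\\
&\ge\sum_m|z_m|\Big(\tfrac12\|\delta_{m,s}\|^2-\|\delta_{m,s}\|\Big)-h(M+1)^2\\
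&\ge\tfrac14E_s-2-h(M+1)^2 .
\end{aligned}
$$
The last step uses $x^2/2-x\ge x^2/4-1$.

Insert this in (5) with $U=0$. The coefficient of $E_s$ is at most $-\eta/2+2\eta^2(2\tau+1)\le0$. Hence
$$M^2\le4\eta T+2\eta hT(M+1)^2\le T+\tfrac12(M^2+1),$$
which gives $M^2\le2T+1$. ∎

### B. Proofs of Theorem 1 and Corollary 1

Fix a chart $\zeta$. The map $X_t\circ\zeta$ is holomorphic because $X_t$ is a polynomial, and it is bounded by $2\sqrt T$ by Lemma 2. Let $\Pi_t$ be its Taylor polynomial of total degree $p$ at zero. For a covered agent, Cauchy's estimate for $\lambda\mapsto X_t(\zeta(\lambda y_n))$ on $|\lambda|<2$ yields
$$\|X_t(w_n)-\Pi_t(y_n)\|\le2\sqrt T\sum_{j>p}2^{-j}=2^{1-p}\sqrt T .$$

Let $\varphi(y)$ list the $J=\binom{p+q}q$ monomials of degree at most $p$. Choose as anchors a barycentric spanner of the vectors $\varphi(y_n)$ of the covered agents, so that
$$\varphi(y_n)=\sum_ac_{n,a}\varphi(y_a),\qquad|c_{n,a}|\le1 .$$
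This choice involves no data. It implies $\Pi_t(y_n)=\sum_ac_{n,a}\Pi_t(y_a)$, whatever the coefficients of $\Pi_t$.

The merging error is therefore at most $(1+J)2^{1-p}\sqrt T$. Since $J\le(p+1)^q$, this is at most $\varepsilon$ for some $p\le C\log(T/\varepsilon)$. Assigning each agent to one chart and collecting all anchors proves Theorem 1.

For Corollary 1, the stated $\eta$ satisfies (2). Perturbing each memory by at most $\varepsilon$ changes the cumulative cost by at most
$$\varepsilon\sum_{t,m}w_{n,m}\|\delta_{m,t}\|+\tfrac12T\varepsilon^2\le\varepsilon\sqrt{2T\mathcal L}+\tfrac12T\varepsilon^2\le2 .$$
Lemma 1 completes the proof. ∎

Taking $h=T^{-1/2}$ and $\tau=0$, Corollary 1 and Proposition 1 give all the upper bounds on $K^*$ in Sec. IV-C. The bound $K^*\le N$ follows from Lemma 1.

### C. From Width to Low-Rank Approximation

**Lemma 3.** Let $a_i,b_i\in\mathbb R^N$, for $i=1,\dots,d_k$, satisfy $0\le b_i\le a_i$ and $\sum_ia_i\le\mathbf 1$ entrywise. Let $\mathcal I$ be a set of agents with $a_i^\top w_n\ge\mu>0$ for all $i$ and all $n\in\mathcal I$. Suppose that the matrix
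$$U=\big[\,b_i^\top w_n/a_i^\top w_n\,\big]_{n\in\mathcal I,\ i\le d_k}$$
has rows $u_n$ of norm at most one. Then, on an i.i.d. stream depending only on the $a_i$ and $b_i$, every protocol of width $K$ satisfies
$$\sum_{n\in\mathcal I}\mathbb E\,\mathrm{Reg}_n(T)\ge\tfrac12\mu T\operatorname{tail}_K(U),$$
and each summand is nonnegative.

*Proof:* With probability $a_{i,m}$, agent $m$ receives the $i$th unit vector as key and $b_{i,m}/a_{i,m}$ as value. With the remaining probability, both are zero. The expected cost of a memory $x$ for agent $n$ exceeds that of $u_n$ by
$$\tfrac12\sum_i(a_i^\top w_n)(x_i-u_{n,i})^2\ge\tfrac12\mu\|x-u_n\|^2 .$$
The memories deployed at time $t$ are independent of the data at time $t$, and they form the rows of a matrix of rank at most $K$. Summing over $n$ and $t$ gives the claim. ∎

The next lemma is a form of the standard trace bound on rank; see [17].

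**Lemma 4.** Let $A$ be a $J\times J$ matrix with diagonal entries at least $\alpha>0$ and $\|A\|^2\le BJ$. If $K\le\alpha^2J/(4B)$, then $\operatorname{tail}_K(A)\ge\alpha^2J/4$.

*Proof:* We have $\alpha J\le\operatorname{tr}A\le\sum_j\sigma_j\le\sqrt{KBJ}+\sqrt{J\operatorname{tail}_K(A)}$. ∎

### D. Proof of Theorem 2

For many separated rows, we construct a few keys whose optimal values, suitably combined, single out that row. The volume argument is modeled on packings of Macbeath regions [18].

*1) Local norms.* On the $r$-dimensional row space of $W$, define $\alpha_S(x)=(h\mathbf 1+\mathbf 1_S)^\top x$. Each row $w$ defines a norm
$$|x|_w=\max_S|\alpha_S(x)|/\alpha_S(w),$$
with unit ball $\mathcal B_w$. For any rows $w,w'$,
$$1\le|w'|_w\le2/h,\qquad\mathcal B_{w'}\subseteq|w'|_w\,\mathcal B_w .$$
The volumes of these balls thus differ by a factor of at most $(2/h)^r$. A maximum packing therefore has a subset $\mathcal I_0$, of size at least $cP_h(W)/\log(2/h)$, on which they differ by a factor of at most 2.

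*2) Counting neighbors.* The sets $w+\mathcal B_w/40$, for $w\in\mathcal I_0$, are disjoint. Indeed, a common point would give $\rho_h(w,w')\le\log(41/39)<1/15$. If $|w'|_w\le s$, then $w'+\mathcal B_{w'}/40\subseteq2s\mathcal B_w$. Comparing volumes gives, for $w\in\mathcal I_0$,
$$\#\{w'\in\mathcal I_0:|w'|_w\le s\}\le2(80s)^r .\tag{6}$$

*3) One functional per row.* Choose a barycentric spanner of the functionals $\alpha_S/\alpha_S(w)$, and let $\phi_w$ be the average of its $r$ members. Each member is positive on all rows, so
$$\phi_w(w)=1,\qquad\phi_w(w')\ge|w'|_w/r .$$
We can write $\phi_w(x)=g_w^\top x/\omega_w$, where $g_w$ is a convex combination of the vectors $h\mathbf 1+\mathbf 1_S$. Thus $g_w\in[h,2]^N$ and $\omega_w=g_w^\top w\in[h,2]$.

*4) A matrix far from low rank.* Consider the partial fraction expansion
$$\psi(x)=\prod_{j=1}^r\frac1{x+j}=\sum_{j=1}^r\frac{\gamma_j}{x+j},\qquad|\gamma_j|\le1 .$$
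For a subset $\mathcal I\subseteq\mathcal I_0$ of size $J$, let $A_{w',w}=\psi(\phi_w(w'))$. The diagonal entries equal $1/(r+1)!$. Grouping the rows $w'$ by the dyadic size of $|w'|_w$ and using (6), we obtain
$$\sum_{w'}A_{w',w}^2\le\sum_{i\ge0}2(80\cdot2^{i+1})^r\,(r2^{-i})^{2r}\le C .$$
Take $J=C_0K$ for a large integer constant $C_0$, as the hypothesis on $K$ allows. Lemma 4 gives $\operatorname{tail}_K(A)\ge cJ$.

*5) The data stream.* Index the $d_k=rJ$ keys by pairs $(w,j)$ with $w\in\mathcal I$ and $1\le j\le r$. Set
$$a_{w,j}=\nu(g_w+j\omega_w\mathbf 1),\qquad b_{w,j}=\frac{\nu\omega_w}{\sqrt{d_k}}\mathbf 1,\qquad\nu=\frac1{2(r+1)d_k}.$$
Lemma 3 applies with $\mu=\nu h$ and
$$U_{w',(w,j)}=\frac{d_k^{-1/2}}{\phi_w(w')+j}.$$
The partial fraction expansion gives $A=\sqrt{d_k}\,U\Gamma$, where $\Gamma$ has operator norm at most $\sqrt r$. Hence $\operatorname{tail}_K(U)\ge\operatorname{tail}_K(A)/(rd_k)\ge c$. The expected regrets of the $J$ agents sum to at least $chT/J$, which proves (3).

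*6) The bound on $K^*$.* Taking $s=2/h$ in (6) shows that $P_h(W)/\log(2/h)\le Ch^{-r}$. Let $h=T^{-1/(4r+2)}$ and $K\le c'P_h(W)/\log(2/h)$. For small enough $c'$, (3) gives
$$R_K(W,T)\ge\frac{c\,h^{2r+1}T}{(c'C)^2}=\frac{c\sqrt T}{(c'C)^2}>9\sqrt T .$$
This proves the lower bound in (4). ∎

## VI. Conclusion

Delta-rule memories can be merged with coefficients that depend only on the agents' interests. At bounded rank, the number of memories required is governed by the multiplicative geometry of those interests. It is polylogarithmic for topic mixtures and can be polynomial already at rank three.

The constants grow quickly with the rank and were not optimized. Open problems include closing the gap between the two resolutions in (4), and merging projected updates, on which the path-length bound of [1] relies.

## Appendix A: Proof of Proposition 1

*1) General rank.* For a probability vector $w$, define a norm on $\mathbb C^N$ by
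$$\|x\|_{w}=\max_S\frac{\sum_{m\in S}|x_m|}{h+w(S)} .$$
If $\|x\|_w\le1/3$, then $z=w+x$ lies in $\mathcal S_h$. Indeed, $\|z\|_1\le2$, and for every $S$,
$$\sum_{m\in S}\big(\tfrac12|z_m|-\operatorname{Re}z_m\big)\le\sum_{m\in S}\big(\tfrac32|x_m|-\tfrac12w_m\big)\le h/2 .$$

Let the columns of $F$ be a real basis of the $(r-1)$-dimensional span of the differences of rows. For a row $w$, the map $\zeta(y)=w+Fy$, with norm $3\|Fy\|_w$, is then a chart.

If $\rho_h(w,w')\le1/15$, splitting $S$ by the sign of $w'_m-w_m$ gives $\|w'-w\|_w\le2(e^{1/15}-1)<1/6$. The chart therefore covers the row $w'$. Charts centered at a maximum packing cover all rows.

*2) Topics.* Let $w=\sum_i\lambda_iH_i$, where the $H_i$ are the topics. Then
$$h+w(S)=\sum_i(\lambda_i+h/r)H_i(S)+\Big(h-\tfrac hr\sum_iH_i(S)\Big).$$
The last term is nonnegative and independent of $\lambda$. Hence $\rho_h$ is at most the largest change in $\log(\lambda_i+h/r)$.

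Group the rows by the index of a largest $\lambda_i$, and by the values of the other $r-1$ logarithms rounded down to multiples of $\delta=1/(40r)$. There are at most $C\log^{r-1}(2/h)$ groups. Within a group, the largest coordinate is at least $1/r$ and varies by at most $2(e^\delta-1)$. Thus all $r$ logarithms vary by less than $1/15$, and a packing meets each group at most once.

*3) Ring.* We may assume $h\ge N^{-3}$, since $P_h(W)\le N$. Let $d_{n,m}\le1/2$ be the distance modulo one from $m/N$ to $n/N+1/2$. Then
$$8d_{n,m}^2/N\le w_{n,m}\le2\pi^2d_{n,m}^2/N .\tag{7}$$
For $|S|=s$, we have $\sum_{m\in S}d_{n,m}^2\ge(s^3-s)/(12N^2)$. Treating $s\le1$ and $s\ge2$ separately gives
$$h+w_n(S)\ge\max\{h,\tfrac12(s/N)^3\}\ge h^{2/3}s/(2N).$$
The triangle inequality in $\ell_2$ now yields
$$\Big|\sqrt{h+w_{n'}(S)}-\sqrt{h+w_n(S)}\Big|\le\sqrt{\frac{2s}N}\,\frac{\pi|n-n'|}N\le\frac{2\pi|n-n'|}{Nh^{1/3}}\sqrt{h+w_n(S)} .$$
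Hence $\rho_h(w_n,w_{n'})\le4\pi|n-n'|/(Nh^{1/3})$, which implies the claim.

*4) Softmax.* Let $w$ be the softmax vector with parameter $\theta$. For $\|y\|_\infty<1$, define
$$\zeta(y)_m=\frac{w_m\exp(y^\top s_m/10)}{\sum_jw_j\exp(y^\top s_j/10)} .$$
Each exponential is within $0.11$ of one, so $|\zeta(y)_m-w_m|\le w_m/3$. By part 1, $\zeta$ is a chart. It covers all agents with $\|\theta_n-\theta\|_\infty\le1/20$, and $\lceil20\beta\rceil^q$ such cubes cover $[-\beta,\beta]^q$. ∎

## Appendix B: Proof of Theorem 3

Let $J=(\ell L)^q$. We first find a $J\times J$ matrix whose singular values decay slowly, and then realize it by a stream.

*1) A convolution kernel.* On $\mathbb R^q$, let
$$\kappa(x)=\frac{e^{(x_1+\dots+x_q)/r}}{1+\sum_je^{x_j}} .$$
The numerator is the geometric mean of the $r$ terms in the denominator, so $0<\kappa(x)\le e^{-\|x\|_\infty/r}$. Substituting $u_j=e^{x_j}$ and applying Dirichlet's beta integral gives
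$$\hat\kappa(\xi)=\Gamma\Big(\tfrac1r+\mathrm i\sum_j\xi_j\Big)\prod_j\Gamma\big(\tfrac1r-\mathrm i\xi_j\big).$$
The gamma function has no zeros, so Stirling's formula implies $|\hat\kappa(\xi)|\ge ce^{-C\|\xi\|}$.

*2) A large subspace.* Let $Q=[0,\ell]^q$. Let $\mathcal V$ be the $J$-dimensional span of the functions $\prod_j\sin(\pi i_jy_j/\ell)$ with $1\le i_j\le\ell L$, extended by zero outside $Q$.

Every $g\in\mathcal V$ with $\|g\|_2=1$ lies in $H^1(\mathbb R^q)$ and satisfies $\|\nabla g\|_2\le\pi\sqrt qL$. At least three quarters of its Fourier energy therefore lies in $\|\xi\|\le2\pi\sqrt qL$. By Plancherel's theorem, $\|\kappa*g\|_2\ge2e^{-C_1L}$.

We also have
$$|\kappa*g(x)|\le L^{q/2}e^{-(\|x\|_\infty-L)/r}.$$
For large enough $C_2$, the norm of $\kappa*g$ outside $Q'=[-C_2L,C_2L]^q$ is thus at most $e^{-C_1L}$. Convolution followed by restriction is then an operator $\mathcal K:L^2(Q)\to L^2(Q')$ with $\|\mathcal Kg\|_2\ge e^{-C_1L}\|g\|_2$ on $\mathcal V$.

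*3) Discretization.* Let $(g_b)$ and $(\chi_a)$ be orthonormal bases of $\mathcal V$ and $\mathcal{KV}$. Applying Andréief's identity, the integral form of the Cauchy–Binet formula, twice gives
$$\det[\langle\chi_a,\mathcal Kg_b\rangle]=\frac1{(J!)^2}\int_{(Q')^J}\int_{Q^J}\det[\chi_a(x_i)]\,\det[\kappa(x_i-y_n)]\,\det[g_b(y_n)]\,dy\,dx .$$
The left side has modulus at least $e^{-C_1LJ}$. The first and last determinants on the right have $L^2$ norm $\sqrt{J!}$. By Cauchy–Schwarz, there are points $x_i\in Q'$ and $y_n\in Q$ for which $A=[\kappa(x_i-y_n)]$ satisfies
$$|\det A|\ge e^{-C_1LJ}(|Q||Q'|)^{-J/2}\ge e^{-CLJ}.$$
Its entries are at most one, so $|\det A|\le J^K\sigma_{K+1}(A)^{J-K}$. Since $K\le J/2$ and $J\le L^{2q}$, it follows that $\sigma_{K+1}(A)\ge e^{-CL}$.

*4) Interests and data.* Partition the agents into nonempty groups $0,\dots,q$, and let topic $j$ be uniform on group $j$. Give agent $n\le J$ topic proportions proportional to $(1,e^{-y_{n,1}},\dots,e^{-y_{n,q}})$, and repeat these rows cyclically. This matrix is also softmax: take $\theta_n=-y_n$, and let $s_m$ be zero on group 0 and the $j$th unit vector on group $j$.

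Put $\nu=e^{-C_2L}/J$ and $x_{i,0}=0$. Let $a_i$ equal $\nu e^{x_{i,j}}$ on group $j$. Let $b_i$ equal $\nu/\sqrt J$ on group 0 and zero elsewhere. Lemma 3 applies with $\mu=\nu e^{-C_2L}$ and
$$U_{n,i}=\frac{J^{-1/2}}{1+\sum_{j=1}^qe^{x_{i,j}-y_{n,j}}} .$$
This matrix is obtained from $A^\top$ by scaling rows and columns by factors of at least $e^{-CL}$. Hence $\operatorname{tail}_K(U)\ge e^{-CL}$.

Apply Lemma 3 to each complete block of $J$ agents. These blocks contain at least half the agents, and the others have nonnegative expected regret. The average regret is therefore at least $Te^{-CL}$, which proves part 1.

For part 2, take $L=\lfloor(\log T)/(4C)\rfloor$, where $C\ge1$ is the constant of part 1. For large $T$, the regret is at least $T^{3/4}>9\sqrt T$. Choose $\ell=L$ for topics and $\ell=\min\{\lfloor\beta\rfloor,L\}$ for softmax. Bounded values of $T$ are covered by $K^*\ge1$. ∎

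## Appendix C: Proof of Theorem 4

For the upper bound on $R_K$, apply Corollary 1 and Proposition 1 with $h=(C\log^2T/K)^3$. If this exceeds one, the zero memory already satisfies the bound.

For the lower bound, divide the circle into $J\le N$ equal half-open arcs. Let $S_i$ be the set of agents $m$ with $m/N$ in arc $i$, so that $N/(2J)\le|S_i|\le2N/J$. Set
$$\mu=\frac1{2J^3},\qquad a_i=\tfrac12\mathbf 1_{S_i}+\mu\mathbf 1,\qquad b_i=\tfrac12\mu\mathbf 1 .$$
Then $\sum_ia_i\le\mathbf 1$, and
$$u_{n,i}=\frac1{2\,(1+J^3w_n(S_i))}.$$

Let $i(n)$ be the arc containing the antipode $n/N+1/2$. By (7), $J^3w_n(S_{i(n)})\le4\pi^2$, so $u_{n,i(n)}\ge1/82$. For an arc at cyclic distance $j\ge1$ from $i(n)$, (7) gives $J^3w_n(S_i)\ge4(j-1)^2$. Therefore
$$\|u_n\|^2\le\tfrac14\Big(1+2\sum_{j\ge0}(1+4j^2)^{-2}\Big)\le1 .$$

There are $\lfloor N/J\rfloor$ disjoint sets of agents, each containing one agent for every value of $i(n)$. Each set gives a $J\times J$ matrix $U$ to which Lemma 4 applies with $\alpha=1/82$ and $B=1$.

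Take $J=164^2K$, which is at most $N$ by hypothesis. Then $\operatorname{tail}_K(U)\ge cJ$, and Lemma 3 gives average regret at least $cT/K^3$. This exceeds $9\sqrt T$ when $K\le cT^{1/6}$, which proves the lower bound on $K^*$. ∎
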